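# Individual rates of convergence in pattern recognition for tame distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a single classification rule whose expected excess error is $O(n^{-3/4})$ whenever the regression function is given by a finite formula in real constants, arithmetic operations, inequalities and the exponential function, and the density of the observation is bounded above and below on a cube. No margin condition, continuity, or bound on the size of the formula is assumed. The same holds for every countable union of o-minimal families, and the exponent $3/4$ is optimal. For Lipschitz regression functions of this kind the rule attains the optimal rate $1/n$. If the upper bound on the density is weakened to membership in $L_q$, the optimal rate is exactly $o(n^{-3/4+1/(4q)})$. Regression function estimation has the individual lower rate $n^{-1/2}$ here. So, in contrast with the smoothness classes studied by Antos, classification is easier than regression by a power of $n$ whenever $q>1$.

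**Keywords:** Individual rates of convergence, pattern recognition, fast rates, o-minimal structures.

## 1 Introduction

Consider an observation $X$ with values in $Q=[0,1]^d$ and its label $Y\in\{0,1\}$. Write $\mu$ for the law of $X$, $\lambda$ for the Lebesgue measure, and $\eta(x)=\mathbf P\{Y=1|X=x\}$. We work with the centered regression function $f=2\eta-1$. A decision $g:Q\to\{0,1\}$ is judged by $L(g)=\mathbf P\{g(X)\ne Y\}$. The smallest possible value $L^*$ is attained by $g^*=I_{\{f>0\}}$, and

$$L(g)-L^*=\int |f|\,I_{\{g\ne g^*\}}\,d\mu \tag{1}$$

(see Devroye, Györfi and Lugosi [7]). A rule $g_n$ is a decision computed from $n$ independent copies of $(X,Y)$. We put $L_n=L(g_n)$ and study the decay of $\mathbf EL_n-L^*$.

By (1), using the sign of an estimate $f_n$ costs at most $\int|f_n-f|\,d\mu$. An old question is whether classification can be substantially easier than this. Yang [19] showed that the minimax rates of the two problems agree for many classes. Antos [1] showed that fixing the distribution does not change the answer. For his classes of smoothness $\beta$, given any rules and any positive $b_n\to0$, some distribution has $\mathbf EL_n-L^*\ge b_nn^{-\beta/(2\beta+d)}$ infinitely often.

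Antos builds this distribution from infinitely many bumps with independent signs. Logistic models, Gaussian mixtures, trees and the usual neural networks cannot oscillate in this way. They can, however, be extremely flat at the decision boundary, have jumps, and depend on their parameters in a degenerate manner. Their minimax rates are typically $n^{-1/2}$ in both problems. We show that for a fixed distribution of this kind the two problems separate, and that the worst classification exponent is $3/4$ in every dimension.

## 2 Upper and lower bounds

The following notion goes back to Birgé [5]. We use it in the form given in [1].

**Definition 1** *A positive sequence $\{a_n\}$ is an **individual lower rate** for a class $\mathcal D$ of distributions if*

$$\inf_{\{g_n\}}\ \sup_{(X,Y)\in\mathcal D}\ \limsup_{n\to\infty}\frac{\mathbf EL_n-L^*}{a_n}>0 .$$

When $g^*$ belongs to a countable union of Vapnik–Chervonenkis (VC) classes, structural risk minimization gives the exponent $1/2$ for each distribution ([7], Chapter 18). Hanneke and Moran [10] classify the individual rates of agnostic learning. For classes as simple as half-lines, their optimal rate is $o(n^{-1/2})$ and nothing faster.

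Larger exponents are usually derived from the margin condition $\mu\{0<|f|\le t\}\le Ct^\sigma$ (Mammen and Tsybakov [14], Audibert and Tsybakov [3]). For VC classes it gives the exponent $(1+\sigma)/(2+\sigma)$ (Massart and Nédélec [15]). But a zero of order $k$ allows only $\sigma=1/k$, and a zero like that of $e^{-1/|x|}$ allows no positive $\sigma$. Bousquet and Zhivotovskiy [6] avoid the margin condition by letting the rule abstain. Kinn and Petersen [12] study approximation and learning of o-minimal classification tasks by ReLU networks. We know of no published exponent above $1/2$ that is valid throughout the classes defined next.

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^k$, called *definable*, with three properties. It contains the real algebraic sets. It is closed under Boolean operations, products and coordinate projections. Its subsets of $\mathbb R$ are the finite unions of points and intervals. A function is definable if its graph is. Any set described by a first-order formula in terms of definable sets is again definable (see van den Dries [8]).

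**Definition 2** *A family $\{h_\theta:\theta\in\Theta\}$, $\Theta\subset\mathbb R^l$, of uniformly bounded functions on $Q$ is a **tame family** if $(\theta,x)\mapsto h_\theta(x)$ is definable in some o-minimal structure. A countable union of tame families is a **tame class**.*

The main example is the class $\mathcal F_{\exp}$ of all bounded functions on $Q$ that can be defined by a first-order formula using real constants, $+$, $\cdot$, $<$ and $\exp$. The corresponding structure is o-minimal by Wilkie's theorem [18]. There are countably many formulas once the constants are regarded as parameters, so $\mathcal F_{\exp}$ is a tame class.

It contains all bounded semialgebraic functions. It also contains all bounded functions computed by finite networks with threshold, ReLU, logistic, tanh or softmax units, whatever their architecture and weights. By [9], one may add to the language countably many functions analytic on compact boxes.

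**Definition 3** *For a tame class $\mathcal F$, let $\mathcal D(\mathcal F)$ consist of the distributions for which*

*(i) $X$ has a density $p$ that is bounded away from zero on $Q$,*

*(ii) $f\in\mathcal F$.*

*Let $\mathcal D_q(\mathcal F)$ be the subclass with $p\in L_q(\lambda)$. Let $\mathcal D'(\mathcal F)$ consist of the distributions for which $X$ has a density $p$, possibly vanishing, and $fp\in\mathcal F$.*

The density in (i) is unknown and need not be tame. The function $fp$ is the difference of the two class densities, weighted by the class probabilities. Put

$$\omega(r)=\sup\{\mu(A):\lambda(A)\le r\}.$$

Our main result is the following.

**Theorem 1** *For every tame class $\mathcal F$ there are rules $\{g_n\}$ such that, for every distribution in $\mathcal D(\mathcal F)$,*

$$\mathbf EL_n-L^*=O\left(\sqrt{\frac{\omega(n^{-1/2})}{n}}\right). \tag{2}$$

*If $f$ is also Hölder continuous with exponent $\alpha\in(0,1]$, then the same rules satisfy*

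$$\mathbf EL_n-L^*=O\left(n^{-\alpha/2}\,\omega(n^{-1/2})\right). \tag{3}$$

*The same statements hold for $\mathcal D'(\mathcal F)$, with the Hölder condition imposed on $fp$.*

The rules use no knowledge of $\omega$, of $\alpha$, or of the family that contains the true function. Write

$$\gamma_q=\frac34-\frac1{4q}.$$

**Corollary 1** *For every distribution in $\mathcal D_\infty(\mathcal F)$, these rules satisfy*

$$\mathbf EL_n-L^*=O(n^{-3/4}).$$

*On this class they also attain $O(n^{-(1+\alpha)/2})$ for $\alpha$-Hölder $f$, and thus $O(1/n)$ for Lipschitz $f$. For every distribution in $\mathcal D_q(\mathcal F)$, $1\le q<\infty$, they attain $o(n^{-\gamma_q})$.*

**Corollary 2** *There are rules on $\mathbb R^d$ with $\mathbf EL_n-L^*=O(n^{-3/4})$ whenever both class densities are definable from real constants, $+$, $\cdot$, $<$ and $\exp$, and are bounded by a multiple of $(1+|x|)^{-2d}$. The same rules attain $O(1/n)$ for any two finite mixtures of Gaussian densities.*

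The lower bounds come from the one-parameter families

$$f_\theta(x)=\tfrac12\,\mathrm{sign}(x_1-\theta)\,|x_1-\theta|^\alpha,\qquad \theta\in J=[1/4,3/4]. \tag{4}$$

These functions are $\alpha$-Hölder and lie in $\mathcal F_{\exp}$. They are semialgebraic when $\alpha$ is rational.

**Theorem 2** *(a) Let $X$ be uniform on $Q$. The family (4) has the individual lower rate $(n\log n)^{-3/4}$ if $\alpha=1/2$, and $n^{-(1+\alpha)/2}$ if $1/2<\alpha\le1$.*

*(b) Let $1\le q<\infty$. A positive sequence $\{a_n\}$ is an individual lower rate for $\mathcal D_q(\mathcal F_{\exp})$ if and only if*

$$\liminf_{n\to\infty}n^{\gamma_q}a_n=0 .$$

Thus the bounds of Corollary 1 for $q<\infty$ and for $\alpha>1/2$ are exact. In the bound $O(n^{-3/4})$ the exponent is exact, but we leave a gap of $(\log n)^{3/4}$. Part (b) has the form found in [1]: $b_nn^{-\gamma_q}$ is an individual lower rate for every positive $b_n\to0$, while $n^{-\gamma_q}$ is not.

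Finite dimension and smoothness do not explain the gain over $n^{-1/2}$. Without tameness, it disappears on a single line segment.

**Theorem 3** *There are $u,v\in C^\infty(Q)$ such that, for uniform $X$, the family $\{f=\theta u-v:\theta\in J\}$ has the individual lower rate $b_nn^{-1/2}$ for every positive $b_n\to0$.*

REMARK 1. For the $L_1$ error of regression estimates, $n^{-1/2}$ is an individual lower rate already on the constant functions (see after Lemma 4). So on $\mathcal D_\infty(\mathcal F_{\exp})$ classification is faster than regression by at least a factor $n^{1/4}$.

REMARK 2. The constants in Theorem 1 depend on the distribution, and cannot even be locally bounded. Take uniform $X$, odd $k$, and $f=\frac14((x_1-\frac12)^k\pm n^{-1/2})$. By (10) below, every rule has expected excess error of order at least $n^{-1/2-1/(2k)}$ for one of the two signs. We also make no claim of computational efficiency.

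The exponent arises as follows. If the decision boundary is known to within $n^{-1/2}$, the doubtful points fill a strip of volume of order $n^{-1/2}$. Minimizing the empirical error within a region of probability $\epsilon$ costs $\sqrt{\epsilon/n}$. The same computation underlies the remainder term of Bahadur [4] for quantiles.

The main task is to make this localization possible for *every* member of a tame class, including the degenerate ones. We cover the class by countably many pieces on which the boundary is a Lipschitz function of $f\in L_1$, and let the data choose the piece. Exploiting such a choice is the idea of Hodges' superefficient estimator. It also accounts for the gap between pointwise and minimax rates in finite mixtures (Heinrich and Kahn [11]). Lemma 1 is related to the existence of Verdier stratifications in o-minimal structures (Loi [13]), and the preliminary estimate is a version of that of Yatracos [20].

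## 3 Proofs

We use the following facts about a fixed o-minimal structure ([8], Chapters 3–7).

**(F1)** Given finitely many definable subsets of $\mathbb R^k$, there is a decomposition of $\mathbb R^k$ into finitely many $C^1$ cells such that each subset is a union of cells. The cells are graphs of definable $C^1$ functions over the cells of a decomposition of $\mathbb R^{k-1}$, and the bands delimited by these graphs. A cell of dimension $l$ is definably homeomorphic to an open subset of $\mathbb R^l$.

In particular, definable sets are Borel. For a definable subset of $\mathbb R^k$, being null, having empty interior, and having dimension less than $k$ are equivalent. We call such sets *thin*. The boundary of a definable set is thin. A definable function on an open set is $C^1$ outside a closed thin set.

**(F2)** In a definable family of sets, the number of connected components is bounded. In a definable family of functions of one variable, the number of intervals of monotonicity is bounded.

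**(F3)** One can choose a point definably from each member of a definable family of nonempty sets. A definable equivalence relation has a definable set of representatives.

**(F4)** A definable family of sets is a VC class. Hence, by Theorems 2.6.7 and 2.14.1 of [17], if $\Phi$ is a subfamily of a definable family of functions, $|\varphi|\le F$ for $\varphi\in\Phi$, and $P_m$ is the empirical measure of $m$ observations from $P$, then

$$\mathbf E\sup_{\varphi\in\Phi}|(P_m-P)\varphi|^s\le Cm^{-s/2}\int F^s\,dP,\qquad s=2,4, \tag{5}$$

where $C$ depends only on the definable family.

Constants $c,C>0$ may change from line to line, and never depend on $n$. Let $\Theta\subset\mathbb R^l$ be open and definable. We say that a property holds *generically* if every point of $\Theta$ outside some thin set has a neighborhood on which it holds.

**Lemma 1** *Let $\{A_\theta:\theta\in\Theta\}$ be a definable family of compact subsets of $Q$. Generically there is a $C$ such that every point of $A_{\theta'}$ is within $C|\theta-\theta'|$ of a point of $A_\theta$.*

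PROOF. For $x\in Q$ let $\phi(\theta,x)=\mathrm{dist}(x,A_\theta)$, with $\phi(\theta,x)=1$ if $A_\theta$ is empty. This function is definable, bounded, and 1-Lipschitz in $x$. It suffices to show that generically it is Lipschitz in $\theta$, uniformly in $x$.

If $\phi(\cdot,x)$ is continuous at $\theta$ for all rational $x$, then $\phi$ is continuous at all points of $\{\theta\}\times Q$. So the definable set of $\theta$ where the latter fails is null, and hence thin. After removing its closure, we may assume that $\phi$ is continuous.

Let $W\subset\Theta\times Q$ be an open definable set, with thin complement in $\Theta\times Q$, on which $\phi$ is $C^1$. Put

$$\Lambda_i(\theta)=\sup\{|\partial\phi/\partial\theta_i(\theta,x)|:(\theta,x)\in W\},$$

with $\sup\emptyset=0$. We claim that $\{\Lambda_i=\infty\}$ is thin. Otherwise it contains a segment $\theta(s)=\theta_0+se_i$, $0\le s\le\delta$. By (F3) there is a definable map $x(s,N)$, $N>0$, such that $(\theta(s),x(s,N))\in W$ and $|\partial\phi/\partial\theta_i|\ge N$ at this point. For each $N$ and all but finitely many $s$, the chain rule gives

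$$N\le\left|\frac d{ds}\phi(\theta(s),x(s,N))\right|+\sum_{j=1}^d\left|\frac d{ds}x_j(s,N)\right| .$$

The functions differentiated on the right are uniformly bounded. By (F2), their numbers of intervals of monotonicity are bounded independently of $N$. Integrating over $s$ gives $N\delta\le C$ for every $N$, which is impossible.

So generically all $\Lambda_i$ are finite and continuous, and hence bounded by some $C$ on a box. Almost every line parallel to the $\theta_i$-axis meets $(\Theta\times Q)\setminus W$ in a null set, which is then finite. Over the box, $\phi$ is $C$-Lipschitz along these lines. By continuity it is $C$-Lipschitz along all lines in that direction. □

**Lemma 2** *Let $\{h_\theta:\theta\in\Theta\}$ be a tame family, no two members of which agree almost everywhere. Generically, $\theta\mapsto h_\theta$ is continuous in $L_1(\lambda)$ and, for some $C$,*

$$|\theta-\theta'|\le C\|h_\theta-h_{\theta'}\|_{L_1(\lambda)} .$$

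PROOF. Let $|h_\theta|\le M$. Write $w=(x,z)\in\mathbb R^{d+1}$ and

$$G=\{(\theta,w):\theta\in\Theta,\ x\in Q,\ -M\le z\le h_\theta(x)\}.$$

Then $\|h_\theta-h_{\theta'}\|_{L_1(\lambda)}$ is the volume of the symmetric difference of the fibers $G_\theta$ and $G_{\theta'}$.

Since $\partial G$ is thin, the fiber $(\partial G)_\theta$ is null outside a thin set of parameters. Remove the closure of that set. Now $\theta'\to\theta$ implies $I_{G_{\theta'}}\to I_{G_\theta}$ almost everywhere, which proves the continuity.

Let $w'$ denote $w$ with one coordinate $w_j$ omitted. A *wall* is a $C^1$ function $\psi(\theta,w')$ from an open box $U\times U'$ into an open interval $I$ with the following property. Within $U\times U'\times I$, one of the sets $\{w_j<\psi\}$ and $\{w_j>\psi\}$ lies in $G$, and the other is disjoint from $G$. Let $V(\theta)\subset\mathbb R^l$ be the span of the vectors $\nabla_\theta\psi(\theta,w')$ over all walls and all $w'$. A wall is determined by $G$, $j$ and its box, so walls are definable, and so is $\dim V(\theta)$.

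We claim that $\dim V(\theta)=l$ outside a thin set. Otherwise $\dim V=r<l$ on some open set. Near one of its points, choose functions $\psi_i(\cdot,w_i')$, $i\le r$, with independent gradients. Together with $l-r$ of the original coordinates they form a definable $C^1$ coordinate system. Pass to these coordinates on a small box $U_0$. There $V(\theta)$ is spanned by the first $r$ unit vectors, so $\partial\psi/\partial\theta_l=0$ for every wall.

Take a cell decomposition compatible with $G$ and $U_0\times\mathbb R^{d+1}$, with $\theta_l$ as the last coordinate, and consider the bands inside $U_0\times\mathbb R^{d+1}$. Suppose that $I_G$ had the same value on all bands above each open base cell. Then it would agree almost everywhere with a function independent of $\theta_l$. By Fubini's theorem, two members of the family would agree almost everywhere, contrary to the assumption.

Hence, above some open cell, there are two adjacent bands of which exactly one lies in $G$. The graph

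$$\theta_l=\tau(\theta_1,\ldots,\theta_{l-1},w)$$

between them is contained in $\partial G$. The fibers of $\partial G$ are null, so $\nabla_w\tau$ does not vanish identically. At a point where $\partial\tau/\partial w_j\ne0$, the implicit function theorem gives a wall with $\partial\psi/\partial\theta_l\ne0$. This contradiction proves the claim.

Now let $\dim V(\theta_0)=l$, and choose walls with independent gradients $\nabla_\theta\psi_i(\theta_0,w_i')$, $i\le l$. Let $\Psi_i(\theta)$ be the integral of $\psi_i(\theta,\cdot)$ over a small box around $w_i'$. If the boxes are small enough, the $C^1$ map $\Psi=(\Psi_1,\ldots,\Psi_l)$ has an invertible derivative at $\theta_0$. So $|\theta-\theta'|\le C|\Psi(\theta)-\Psi(\theta')|$ near $\theta_0$. By the definition of a wall, each $|\Psi_i(\theta)-\Psi_i(\theta')|$ is at most the volume of $G_\theta\triangle G_{\theta'}$. □

For a member $h_t$ of a tame family, let $A_t^+$ and $A_t^-$ be the closures of the interiors of $\{h_t>0\}$ and $\{h_t\le0\}$. Put

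$$g_t=I_{A_t^+},\qquad \Gamma_t=A_t^+\cap A_t^- .$$

By (F1), $A_t^+\cup A_t^-=Q$, the set $\Gamma_t$ is thin, and $g_t=I_{\{h_t>0\}}$ almost everywhere. Call a tame family $\{h_t:t\in T\}$ a *chart* if $T$ is $\mathbb R^0$ or a compact box with rational vertices and, for some $C$ and all $t,t'\in T$, $r>0$:

**(C1)** $t\mapsto h_t$ is continuous in $L_1(\lambda)$, and $|t-t'|\le C\|h_t-h_{t'}\|_{L_1(\lambda)}$;

**(C2)** if $g_t(x)\ne g_{t'}(x)$, then $\mathrm{dist}(x,\Gamma_t)\le C|t-t'|$;

**(C3)** $\lambda\{x\in Q:\mathrm{dist}(x,\Gamma_t)\le r\}\le Cr$.

Here the distance from the empty set is infinite.

**Lemma 3** *For every tame class $\mathcal F$ there is a sequence of charts such that each $h\in\mathcal F$ agrees almost everywhere with a member of one of them.*

PROOF. Property (C3) holds in every tame family, by a standard counting argument (cf. Yomdin and Comte [21]). For $r\le1$, take a grid of mesh $r$ with no vertex in the null set $\Gamma_t$. For each closed grid cube that meets $\Gamma_t$, choose a face of least dimension that meets $\Gamma_t$, and let $H$ be its affine span. Then $\dim H\ge1$. The relative boundary of the face misses $\Gamma_t$, so the face contains a whole component of $\Gamma_t\cap H$.

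There are $O(r^{1-d})$ possible $H$. Each gives a bounded number of components by (F2), and each component is used by at most $2^d$ cubes. So $O(r^{1-d})$ cubes cover $\Gamma_t$, uniformly in $t$, and (C3) follows.

It remains to treat a single tame family. We use induction on the dimension of its parameter set. Dimension zero means a finite family, and each member is a chart.

Two members agree almost everywhere exactly when the set where they differ has empty interior. This equivalence relation is definable, so by (F3) we may keep one representative of each class. By (F1), after splitting into finitely many parts and reparametrizing, we may assume that the parameter set is open in some $\mathbb R^l$, where $l$ is at most the original dimension.

Apply Lemma 2 to the family, and Lemma 1 to $A_t^+$ and to $A_t^-$. Outside a thin set, every parameter lies in a rational box on which all three conclusions hold. On such a box (C1) holds.

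To check (C2), let $g_t(x)\ne g_{t'}(x)$. Then $x$ lies in $A_t^+\cap A_{t'}^-$ or in $A_t^-\cap A_{t'}^+$. In either case a segment of length at most $C|t-t'|$ starting at $x$ joins $A_t^+$ and $A_t^-$. These closed sets cover $Q$, so the segment meets $\Gamma_t$.

We have obtained countably many charts. The remaining thin set has dimension less than $l$ and is covered by the induction hypothesis. □

PROOF OF THEOREM 1. Let $\nu=\mu$ for the class $\mathcal D(\mathcal F)$, and $\nu=\lambda$ for the class $\mathcal D'(\mathcal F)$. In both cases $\nu\ge c\lambda$ on $Q$, and

$$f\,d\mu=h\,d\nu\qquad\text{for some }h\in\mathcal F .$$

Charts are uniformly bounded and $\nu\ll\lambda$, so they are continuous in $L_1(\nu)$ as well. Enumerate the charts of Lemma 3, and divide the sample into three blocks of size $m=\lfloor n/3\rfloor$.

*Step 1: choice of a chart and a preliminary estimate.* For the $j$th chart $\{h_t:t\in T_j\}$, let $\mathcal B_j$ consist of the rational boxes in $Q$ and the sets $\{h_t>h_{t'}\}$ with $t,t'\in T_j$ rational. Put

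$$D_j(t)=\sup_{B\in\mathcal B_j}\left|\int_Bf\,d\mu-\int_Bh_t\,d\nu\right| .$$

Define $\hat D_j(t)$ from the first block by replacing the first integral with $m^{-1}\sum_i(2Y_i-1)I_B(X_i)$. If $\nu=\mu$, also replace the second integral with $m^{-1}\sum_ih_t(X_i)I_B(X_i)$. Let $\xi_j$ be the supremum of $|\hat D_j(t)-D_j(t)|$ over rational $t$. By (5), $\mathbf E\xi_j^4\le C_jn^{-2}$.

Let $\hat t_j$ be the first rational point of $T_j$, in a fixed enumeration, at which $\hat D_j$ is within $1/n$ of its infimum over the rational points. The rule selects the least $j\le n$ with $\hat D_j(\hat t_j)\le n^{-1/4}$, and selects $j=1$ if there is none.

Let $j_0$ be the first chart with a member $h_{t_0}$ equal to $h$ almost everywhere. For $j<j_0$ the function $D_j$ is continuous, and it has no zero because boxes determine a signed measure. It therefore has a positive minimum on the compact set $T_j$. Also $D_{j_0}(t_0)=0$, so $\hat D_{j_0}(\hat t_{j_0})\le\xi_{j_0}+1/n$. By Markov's inequality, the rule selects $j_0$ with probability $1-O(1/n)$.

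Since $\omega(r)\ge r$ for $r\le1$, a term $O(1/n)$ is absorbed in both (2) and (3). So it suffices to analyze the rule that always uses the chart $j_0$, and we drop this index.

For rational $t,t'$, the sets $\{h_t>h_{t'}\}$ and $\{h_{t'}>h_t\}$ give

$$D(t)\ge\tfrac12\|h_t-h_{t'}\|_{L_1(\nu)}-\|h_{t'}-h_{t_0}\|_{L_1(\nu)} .$$

Let $t'\to t_0$ and use (C1). This gives $|\hat t-t_0|\le CD(\hat t)\le C(2\xi+1/n)$, and hence

$$\mathbf E|\hat t-t_0|^4\le Cn^{-2}. \tag{6}$$

*Step 2: the decision.* For $k=0,1,\ldots$ let

$$T^k=\{t\in T:|t-\hat t|\le2^kn^{-1/2}\},\qquad U_k=\{x:g_t(x)\ne g_{\hat t}(x)\text{ for some }t\in T^k\}.$$

Write $\mu_k=\mu(U_k)$ and $\omega_n=\omega(n^{-1/2})$. By (C2) and (C3), $\lambda(U_k)\le C2^kn^{-1/2}$. Cutting a set into parts of equal volume shows that $\omega(sr)\le\lceil s\rceil\omega(r)$. Therefore

$$\mu_k\le C2^k\omega_n . \tag{7}$$

Let $N_k$ be the number of observations of the second block that fall in $U_k$, and put

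$$\pi_k=\frac{4^k\sqrt{N_k+1}}m .$$

Let $\hat L(g)$ be the error frequency of $g$ on the third block. Choose $(\tilde k,\tilde t)$ to minimize $\hat L(g_t)+\pi_k$ over $k\ge0$ and $t\in T^k$, and output $g_{\tilde t}$. The minimum is attained, and (F3) provides a measurable choice.

*Step 3: proof of (2).* Let $\mathbf E_1$ denote conditional expectation given the first block, and put

$$Z_k=\sup_{t\in T^k}\left|(\hat L-L)(g_t)-(\hat L-L)(g_{\hat t})\right| .$$

The loss differences in this supremum have envelope $I_{U_k}$. So (5) gives $\mathbf E_1Z_k^2\le C\mu_k/m$. Given the first block, $Z_k$ is independent of the binomial variable $N_k$, and $\mathbf E_1\{1/(N_k+1)\}\le1/(m\mu_k)$. Consequently

$$\mathbf E_1\frac{Z_k^2}{\pi_k}\le C4^{-k}\sqrt{\frac{\mu_k}m},\qquad \mathbf E_1\frac{Z_k^2}{\pi_k^2}\le C16^{-k}. \tag{8}$$

If $\mu_k=0$, both bounds hold because $Z_k=0$ almost surely.

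Let $\kappa$ be the least $k$ with $t_0\in T^k$. It depends only on the first block, and $2^\kappa\le1+2\sqrt n\,|\hat t-t_0|$. Thus $\mathbf E16^\kappa\le C$ by (6). Put $K=\max(\kappa,\tilde k)$. Since $L(g_{t_0})=L^*$, comparing $(\tilde k,\tilde t)$ with $(\kappa,t_0)$ gives

$$0\le L(g_{\tilde t})-L^*\le2Z_K+\pi_\kappa-\pi_{\tilde k}. \tag{9}$$

Now $\pi_K\le\pi_\kappa+\pi_{\tilde k}$ and $2Z_K-\pi_K\le Z_K^2/\pi_K$, so

$$L(g_{\tilde t})-L^*\le2\pi_\kappa+\sum_{k\ge0}\frac{Z_k^2}{\pi_k}.$$

We have $\mathbf E_1\pi_\kappa\le4^\kappa\sqrt{m\mu_\kappa+1}/m$ and $n\omega_n\ge1$. By (7) and (8),

$$\mathbf EL(g_{\tilde t})-L^*\le C\sqrt{\frac{\omega_n}n}\left(\mathbf E\,2^{5\kappa/2}+\sum_{k\ge0}2^{-3k/2}\right)\le C\sqrt{\frac{\omega_n}n}.$$

*Step 4: proof of (3).* If $\tilde k=k>\kappa$, then $\pi_\kappa\le\pi_k/4$, and (9) forces $Z_k\ge3\pi_k/8$. By (8), this has probability at most $C16^{-k}$. Hence

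$$\mathbf E4^K\le\mathbf E4^\kappa+C\sum_k4^{-k}\le C .$$

Let $h$ be $\alpha$-Hölder. It is continuous and equals $h_{t_0}$ almost everywhere, so it is nonnegative on $A_{t_0}^+$ and nonpositive on $A_{t_0}^-$. Thus it vanishes on $\Gamma_{t_0}$.

Since $|\tilde t-t_0|\le2^{K+1}n^{-1/2}$, property (C2) shows that $g_{\tilde t}$ and $g_{t_0}$ differ only within distance $C2^Kn^{-1/2}$ of $\Gamma_{t_0}$. There $|h|\le C2^Kn^{-\alpha/2}$. By (C3), the $\nu$-measure of this region is at most $C2^K\omega_n$. So (1) gives

$$L(g_{\tilde t})-L^*\le C4^Kn^{-\alpha/2}\omega_n ,$$

and taking expectations proves (3). □

For the lower bounds, fix $\mu$. Given rules $\{g_n\}$, write $R_n(f)$ for $\mathbf EL_n-L^*$ under the regression function $f$. Put

$$\rho(f,f')^2=\int(f-f')^2\,d\mu,\qquad s(f,f')=\int_{\{ff'<0\}}\min(|f|,|f'|)\,d\mu .$$

Part (a) of the next lemma uses Fatou's lemma in the manner of Antos and Lugosi [2].

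**Lemma 4** *If $|f|,|f'|\le1/2$ and $n\rho(f,f')^2\le1$, then*

$$R_n(f)+R_n(f')\ge s(f,f')/8 . \tag{10}$$

*Let $f_\theta$, $\theta\in J$, be bounded by $1/2$ and continuous in $\theta$ in the supremum norm. Then $\{a_n\}$ is an individual lower rate for this family in each of the following cases.*

*(a) There are positive $\Delta_n\to0$ such that, for large $n$, all pairs $f_\theta,f_{\theta+\Delta_n}$ satisfy $n\rho^2\le1$ and $s\ge ca_n$.*

*(b) For every subinterval of $J$ and every $N$, there are $\theta,\theta'$ in the subinterval and an $n$ such that the pair $f_\theta,f_{\theta'}$ satisfies $n\rho^2\le1$ and $s\ge Na_n$.*

PROOF. By (1), the excess errors of any decision under $f$ and $f'$ add up to at least $s(f,f')$. The Kullback–Leibler divergence between the laws $P,P'$ of the two samples is at most

$$n\int\frac{(f-f')^2}{1-f'^2}\,d\mu\le\frac43 .$$

Hence $\int\min(dP,dP')\ge\frac12e^{-4/3}>\frac18$ ([16], Lemma 2.6). This proves (10).

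Each $R_n(f_\theta)$ is continuous in $\theta$. In case (a), (10) shows that the set $\{\theta:R_n(f_\theta)\ge ca_n/16\}$ has measure at least $(1/2-\Delta_n)/2$ for large $n$. By Fatou's lemma, some $\theta$ belongs to infinitely many of these sets.

In case (b), (10) shows that none of the closed sets

$$\{\theta:R_n(f_\theta)\le ia_n\text{ for all }n\},\qquad i=1,2,\ldots,$$

contains an interval. By Baire's theorem some $\theta$ lies in none of them. For this $\theta$, $\limsup R_n(f_\theta)/a_n=\infty$. □

The proof of (a) also applies to the $L_1(\mu)$ error of regression estimates, with $s(f,f')=\int|f-f'|\,d\mu$. Taking $f_\theta=\theta-1/2$ and $\Delta_n=n^{-1/2}$ gives the lower rate stated in Remark 1.

PROOF OF THEOREM 2. Consider the family (4), and let $0<\Delta\le1/2$. We have $|f_\theta-f_{\theta+\Delta}|\le\Delta^\alpha$ everywhere. Where $|x_1-\theta|\ge2\Delta$, the mean value theorem gives the bound $C\Delta|x_1-\theta|^{\alpha-1}$. Hence

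$$\int(f_\theta-f_{\theta+\Delta})^2\,d\lambda\le\begin{cases}C\Delta^2\log(1/\Delta)&\text{if }\alpha=1/2,\\ C\Delta^2&\text{if }1/2<\alpha\le1.\end{cases} \tag{11}$$

(a) For uniform $X$, $s(f_\theta,f_{\theta+\Delta})\ge c\Delta^{1+\alpha}$. Apply Lemma 4(a), with $\Delta_n$ a small multiple of $(n\log n)^{-1/2}$ if $\alpha=1/2$, and of $n^{-1/2}$ if $\alpha>1/2$.

(b) By Hölder's inequality, $\mu(A)\le\|pI_A\|_{L_q(\lambda)}\lambda(A)^{1-1/q}$. So $\omega(r)=o(r^{1-1/q})$ on $\mathcal D_q$, and (2) gives $\mathbf EL_n-L^*=o(n^{-\gamma_q})$. Therefore $\{a_n\}$ is not an individual lower rate if $\liminf n^{\gamma_q}a_n>0$.

Suppose now that $\liminf n^{\gamma_q}a_n=0$. Use (4) with $\alpha=(1+1/q)/2$. Let $\{z_k\}$ be dense in the interior of $J$. We shall choose $\Delta_k\downarrow0$ with $z_k\pm\Delta_k\in J$. Let $J_k$ be the interval of length $\Delta_k$ centered at $z_k$, and put

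$$p(x)=p_0+\sum_{k\ge1}2^{-k-1}\Delta_k^{-1/q}I_{J_k}(x_1),$$

where the constant $p_0\in[1/2,1]$ makes the integral equal to one. The $k$th summand has $L_q$ norm $2^{-k-1}$. So this density and the functions $f_\theta$ define distributions in $\mathcal D_q(\mathcal F_{\exp})$.

Consider the pair with parameters $z_k\pm\Delta_k$. The constant $p_0$ and the first $k-1$ summands add up to at most $M_k=1+\sum_{i<k}\Delta_i^{-1/q}$. The remaining summands have total mass at most $\Delta_k^{1-1/q}$. By (11) and the choice of $\alpha$,

$$\rho^2\le CM_k\Delta_k^2+(2\Delta_k)^{2\alpha}\Delta_k^{1-1/q}\le C_0M_k\Delta_k^2,$$

where $C_0$ depends only on $q$. For $x_1\in J_k$ the two functions have opposite signs and absolute values at least $\frac12(\Delta_k/2)^\alpha$. Hence

$$s\ge2^{-k-3}\Delta_k^{1-1/q+\alpha}=2^{-k-3}\Delta_k^{2\gamma_q}.$$

Set $\Delta_k=(C_0M_kn_k)^{-1/2}$ for an integer $n_k$. Then $n_k\rho^2\le1$ and $s\ge c_kn_k^{-\gamma_q}$, where $c_k>0$ is determined by the choices made before step $k$. By assumption, there are arbitrarily large $n_k$ with $c_kn_k^{-\gamma_q}\ge ka_{n_k}$. Choose one for which $\Delta_k$ meets the requirements above. Every subinterval of $J$ contains infinitely many of the pairs $z_k\pm\Delta_k$, so Lemma 4(b) applies. □

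PROOF OF THEOREM 3. Let $\{z_k\}$ be dense in the interior of $J$. Choose nonzero functions $\psi_k\ge0$ in $C^\infty(Q)$, $k\ge1$, with disjoint supports, such that $\psi_k$ and its derivatives up to order $k$ are bounded by $2^{-k}$. Then $u=\sum_k\psi_k$ and $v=\sum_kz_k\psi_k$ are infinitely differentiable, and

$$f_\theta=\theta u-v=\sum_k(\theta-z_k)\psi_k$$

is bounded by $1/4$. For fixed $k$ and large $n$, the pair with parameters $z_k\pm n^{-1/2}$ satisfies

$$n\rho^2=4\int u^2\,d\lambda\le1,\qquad s\ge n^{-1/2}\int\psi_k\,d\lambda .$$

Thus $s/(b_nn^{-1/2})\to\infty$, and Lemma 4(b) applies. □

PROOF OF COROLLARIES 1 AND 2. For bounded $p$ we have $\omega(r)=O(r)$. For $p\in L_q$, $q<\infty$, we saw above that $\omega(r)=o(r^{1-1/q})$. Substituting these into (2) and (3) gives Corollary 1.

For Corollary 2, map $\mathbb R^d$ onto the interior of $Q$ by

$$x_i\mapsto\frac12\left(1+\frac{x_i}{1+|x_i|}\right).$$

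This bijection is semialgebraic and does not change the classification problem. It multiplies densities by $2^d\prod_i(1+|x_i|)^2$. The transformed class densities, extended by zero to the boundary of $Q$, are therefore bounded and lie in $\mathcal F_{\exp}$. So the transformed distribution belongs to $\mathcal D'(\mathcal F_{\exp})$ and has $\omega(r)=O(r)$, and (2) applies. For Gaussian mixtures the transformed densities are Lipschitz, so (3) applies with $\alpha=1$. □
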